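\documentclass[11pt]{article}
\usepackage[a4paper,total={6.5in,9.5in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\def\E{\mathbb E}
\def\P{\mathbb P}
\def\R{\mathbb R}
\def\D{\mathcal D}
\def\F{\mathcal F}
\def\Ev{\mathcal E}
\def\cN{\mathcal N}
\def\tX{\widetilde X}
\def\one{\mathbf 1}
\DeclareMathOperator{\cl}{cl}

\title{A Cubic Law for Shapley-Weighted\\Conditional Independence Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SHAP-XRT framework calls a feature unimportant for a prediction if revealing it leaves the distribution of the model's output unchanged, whichever other features are already known. With $n$ features this involves $n2^{n-1}$ conditional independence hypotheses, and the Shapley value can miss their failure because marginal contributions cancel. We determine the rate at which these hypotheses can be tested together. The effect size of a feature is its Shapley-weighted root mean square effect on the output distribution. It is zero exactly for unimportant features, and it dominates the absolute Shapley value. For every bounded model and every data distribution, at all but a small fraction of inputs, all features of effect size at least $\eta$ can be found with family-wise error control from $\widetilde O(\eta^{-3})\log n+\mathrm{poly}(1/\eta)$ conditional samples. We also prove that $\Omega(\eta^{-3}\log n)$ samples are necessary. For independent features the optimal exponent is $2$ instead of $3$, and for worst-case inputs the cost is at least linear in $n$. The upper bound rests on a structural theorem: at a typical input, every set of important features has a detectable joint linear effect, although the set itself depends on the input.
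\end{abstract}

\section{Introduction}
An explanation of a prediction is a list of claims about features, and some of these claims can be false. When explanations inform decisions, one would like to bound both the chance of reporting an irrelevant feature and the chance of omitting a relevant one. Attributions based on the Shapley value \cite{lundberg} come with neither guarantee.

Teneggi, Bharti, Romano, and Sulam \cite{xrt} identified the hypotheses that lie behind these attributions. To a feature $j$ and a coalition $C$ they attach the null that revealing $x_j$ after $x_C$ does not change the distribution of the output. The intersection of these nulls over $C$ is the \emph{global null} of feature $j$. They show that the Shapley value bounds the expectation of a $p$-value for the global null. They also point out two obstacles. The bound is informative only for Shapley values near one, so it misses features that are plainly important. Moreover, the number of hypotheses is exponential in the dimension. This leaves a basic question:
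\[
\text{\emph{What does it cost to find all the features that matter to a prediction, with error control?}}
\]

Estimating Shapley values more accurately does not answer it, since a feature can have a large effect on every coalition and a Shapley value of zero. Testing features one by one avoids cancellation, but costs at least $n$ samples. For an arbitrary game such a cost cannot be avoided, because the game may be the parity of an unknown set of players.

The games that arise in explanations are not arbitrary. When the input is drawn from the data distribution, they are martingales along every increasing chain of coalitions. We show that this one constraint makes the cost logarithmic in $n$, and we find the exponent with which the cost depends on the effect size.

\subsection{Related work}
The conditional randomization test \cite{candes} was adapted to single predictions in \cite{burns,xrt}. The sequential kernel test of \cite{betting} compares whole output distributions, for one feature and one coalition at a time. At the population level, Shapley values of explained variance or predictive loss are studied in \cite{owen,sage,williamson}, inference for moments of SHAP values in \cite{whitehouse}, and selection through minimal marginal contributions in \cite{minshap}. The expectation of our squared effect size is a Shapley effect \cite{owen} for a Cram\'er-type index similar to that of \cite{gamboa}. Unsigned marginal contributions were proposed in \cite{liu}. Sharing evaluations across players is well established for \emph{signed} values \cite{jia,adalina}, where it relies on linearity in the game. Logarithmic dependence on $n$ is also known for recovering interactions, under the assumption that the game is sparse and of low degree \cite{kang}.

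The closest algorithmic work is in property testing. Isolating influential coordinates by hashing comes from junta testing \cite{fischer}, and accessing them without knowing their indices is developed in \cite{dmn}. Bao, De, and Kannan \cite{bao} show that the maximum influence of a Boolean function is hard to test in general, and can be estimated with a dimension-free polynomial number of queries when the total influence is bounded. Together with the martingale bound in Lemma~\ref{lem:energy}, ideas of this kind lead to a cost of $\mathrm{poly}(1/\eta)\log n$. Our main work is to find the exponent. For this we also borrow the use of mutual information to control selection bias \cite{russo}, and threshold secret sharing \cite{shamir}.

\subsection{Contributions}
We prove that, as $n$ grows, the number of conditional samples needed to reject every global null of effect size at least $\eta$ is $\eta^{-3}\log n$, up to factors polylogarithmic in $1/\eta$. No sparsity, smoothness, or independence is assumed. With independent features the answer is $\eta^{-2}\log n$, so dependence costs one factor of $1/\eta$. The procedure runs in polynomial time and controls the family-wise error at every input. Its analysis rests on a dimension-free theorem about conditional expectation games (Theorem~\ref{thm:structure}). That theorem uses an inequality for two-parameter processes (Lemma~\ref{lem:grid}) which does not require the commutation hypothesis usual in that theory \cite{cairoli}.

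\section{Background}
Let $X\sim\D$ take values in $\R^n$, let $f:\R^n\to[0,1]$ be measurable, and fix versions of the conditional distributions of $\D$. We write $\mu_p$ for the law of a random set that contains each element independently with probability $p$. For a set function $v$, let $\partial_jv(C)=v(C\cup\{j\})-v(C\setminus\{j\})$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only.

\subsection{The Shapley value of a prediction}
Given an input $x$ and a coalition $C\subseteq[n]$, let $\tX_C$ have the law of $X$ given $X_C=x_C$. The Shapley value of feature $j$ is
\[
\phi_j(x)=\sum_{C\subseteq[n]\setminus\{j\}}w_C\,\E\big[f(\tX_{C\cup\{j\}})-f(\tX_C)\big],
\qquad w_C=\int_0^1\pi^{|C|}(1-\pi)^{n-1-|C|}\,d\pi .
\]
The weight $w_C$ is the probability that $C$ is the set of predecessors of $j$ in a uniformly random order.

\subsection{The SHAP-XRT hypotheses}
The global null of \cite{xrt} for feature $j$ at $x$ is
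\[
H_{0,j}:\qquad f(\tX_{C\cup\{j\}})\overset d=f(\tX_C)\quad\text{for all }C\subseteq[n]\setminus\{j\}.
\]
As in that work, we assume access to a conditional sampler. A procedure is given $x$. In one \emph{draw} it chooses a coalition $C$, possibly adaptively, and observes a fresh copy of $(\tX_C,f(\tX_C))$. It has no other access to $\D$ or $f$.

\section{Testing all features at once}
\subsection{An effect size for the global null}
For $y\in[0,1]$, define the game $v_y(C)=\P[f(\tX_C)>y]$. Its dependence on $x$ is left implicit.

\begin{definition}[Effect size]
The effect size of feature $j$ at $x$ is $\sqrt{\Delta_j(x)}$, where
\begin{equation}\label{eq:delta}
\Delta_j(x)=\sum_{C\subseteq[n]\setminus\{j\}}w_C\int_0^1\big(\partial_jv_y(C)\big)^2dy
=\int_0^1\!\!\int_0^1\E_{C\sim\mu_\pi}\big(\partial_jv_y(C)\big)^2\,dy\,d\pi .
\end{equation}
\end{definition}

The integral over $y$ is the squared Cram\'er distance between the two laws compared at $C$. Since all weights are positive and $\E f(\tX_C)=\int_0^1v_y(C)\,dy$, we have
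\[
\Delta_j(x)=0\iff H_{0,j}\text{ holds},\qquad\text{and}\qquad\phi_j(x)^2\le\Delta_j(x).
\]
Throughout, $\alpha,\beta\in(0,1/8]$ and $\eta\in(0,1/32]$, and we set
\[
\ell=\log\frac1{\eta\beta},\qquad m=\lceil\ell/\eta\rceil .
\]

\begin{definition}[Sample complexity]\label{def:complexity}
Let $\cN(n,\eta,\alpha,\beta)$ be the least number of draws used by a procedure that selects a set of features and satisfies, for every $\D$ and $f$:
\begin{enumerate}
\item[(i)] at every $x$, the probability of selecting some $j$ for which $H_{0,j}$ holds is at most $\alpha$;
\item[(ii)] with probability at least $1-\beta$ over $X\sim\D$ and the procedure, every $j$ with $\Delta_j(X)\ge\eta^2$ is selected.
\end{enumerate}
Let $\cN_{\rm ind}$ be the same quantity when $\D$ is restricted to product distributions.
\end{definition}

On the event in (ii), every omitted feature has $|\phi_j|<\eta$. Also, for every $u>0$, the coalitions on which it moves the output by Cram\'er distance at least $u$ have Shapley weight at most $\eta^2/u^2$.

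\subsection{Important features have a joint linear effect}
Linear effects of many features can be measured from the same draws. We therefore look for distributions of coalitions under which the important features have such effects.

A \emph{design} consists of a threshold $y$, a probability $p$, a set $F$ of free features, and a background $C_0\subseteq[n]\setminus F$. Its \emph{slopes} are
\[
c_j=\E\,\partial_jv_y(C_0\cup Z),\qquad j\in F,
\]
where $Z\subseteq F$ has law $\mu_p$. Its \emph{score} is $\sum_{j\in F}c_j^2$. Let $\Lambda$ be the set of pairs $(r,\theta)$ with $\theta\in\{1,\frac34,(\frac34)^2,\dots\}$, $\theta\ge\eta^2/16$, and $r\in\{0,1-\theta\}$.

\begin{definition}[Random design]\label{def:design}
A random design for $A\subseteq[n]$ is generated as follows.
\begin{enumerate}
\item Draw $y\in[0,1]$, $(r,\theta)\in\Lambda$, and $t\in[\frac12,3]$ uniformly. Put $p=1-e^{-t}$.
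\item Independently place each feature in $R$ with probability $r$, in $W$ with probability $\theta$, and otherwise in neither. We call $(R,W)$ the \emph{frame}. Draw $S\subseteq W$ from $\mu_p$.
\item Draw a size uniformly from $\{0,\dots,|A\cap W|\}$, and a uniform subset $F\subseteq A\cap W$ of that size. Put $C_0=R\cup(S\setminus F)$.
\end{enumerate}
\end{definition}

Let $\Delta'_j$ be \eqref{eq:delta} with $\pi$ restricted to $[\eta^2/8,1-\eta^2/8]$, so that $\Delta_j-\eta^2/4\le\Delta'_j\le\Delta_j$. Let $H(x)=\{j:\Delta_j'(x)\ge\eta^2/4\}$.

\begin{definition}[Regular input]
An input $x$ is \emph{$\rho$-regular} if $\sum_j\Delta_j(x)\le3\ell$ and, for every nonempty $A\subseteq H(x)$, a random design for $A$ has score at least $\rho|A|$ with probability at least $m^{-100}$.
\end{definition}

\begin{theorem}[Typical inputs are regular]\label{thm:structure}
There is an absolute constant $\ell_0$ such that, if $\ell\ge\ell_0$, then for every $n$, $\D$, and $f$,
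\[
\P\big[X\text{ is }(\eta^3/\ell^{14})\text{-regular}\big]\ge1-\beta/2 .
\]
If $\D$ is a product distribution, the same holds with $\eta^2/\ell^3$ in place of $\eta^3/\ell^{14}$.
\end{theorem}

The proof is in Appendix~\ref{app:structure}. The exponent has a simple heuristic explanation. The number of members of $A$ in a random coalition fluctuates by about $\sqrt{|A|}$. If each of them moves a martingale by $\eta$, the variance due to $A$ is at least of order $\eta^2\sqrt{|A|}$. Since $|A|$ is at most about $\eta^{-2}$, this is $\eta^3$ per feature. The difficulty is that $A$ depends on $x$, and conditioning on $A$ destroys the martingale property. Indeed, the estimate $\eta^2\sqrt{|A|}$ is false for some input-dependent sets (Section~\ref{sec:examples}). The theorem shows that the rate $\eta^3$ per feature survives.

\subsection{The cubic law}
Algorithm~\ref{alg} turns regularity into a test. It first works with buckets of features, at a cost independent of $n$. It then identifies the important feature in many buckets from the same draws.

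\begin{algorithm}[t]
\caption{\label{alg}Simultaneous test of the global nulls (parameters in Appendix~\ref{app:upper})}
\begin{algorithmic}
\For{$\lceil\log_2(4/\beta)\rceil$ independent runs}
\State \textbf{Isolate.} Hash the features into $\mathrm{poly}(m)$ buckets. Let $A$ be the influential buckets.
\While{$A\ne\emptyset$}
\State \textbf{Plan.} Sample random designs for $A$ and estimate their slopes.
\State Record the design and the nonempty batch $A'\subseteq F$ maximizing $|A'|\min_{j\in A'}\hat c_j^2$.
\State $A\gets A\setminus A'$
\EndWhile
\State \textbf{Decode.} Run each recorded design with its free buckets split at random.
\State In each bucket of its batch, nominate the feature that covaries most with the response.
\EndFor
\State \textbf{Confirm.} Estimate $\Delta_j$ from fresh draws for each nominee.
\State \Return the nominees whose estimate is at least $\eta^2/2$
\end{algorithmic}
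\end{algorithm}

\begin{theorem}[Upper bounds]\label{thm:upper}
There is an absolute constant $c$ such that
\[
\cN\lesssim\frac{\ell^{17}}{\eta^3}\log n+\Big(\frac\ell\eta\Big)^{c}\log\frac1\alpha,
\qquad
\cN_{\rm ind}\lesssim\frac{\ell^{6}}{\eta^2}\log n+\Big(\frac\ell\eta\Big)^{c}\log\frac1\alpha .
\]
Algorithm~\ref{alg} attains these bounds. It uses only the responses $f(\tX_C)$, and its running time is polynomial in $n$ and the number of draws.
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:lower}
If $n\ge\eta^{-2}$, then
\[
\cN\gtrsim\eta^{-3}\log n\qquad\text{and}\qquad\cN_{\rm ind}\gtrsim\eta^{-2}\log n .
\]
The first bound holds even when $f$ is known. If, for every $\D$, the guarantee (ii) is required conditionally on $X=x$ for almost every $x$, then $\Omega(n/\eta^2)$ draws are necessary.
\end{theorem}

The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}. Dividing by $\log n$ gives our main conclusion.

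\begin{corollary}[Cubic law]
Fix $\alpha$ and $\beta$. The lower and upper limits of $\cN/\log n$ as $n\to\infty$ both equal $\eta^{-3+o(1)}$ as $\eta\to0$. For $\cN_{\rm ind}/\log n$ they both equal $\eta^{-2+o(1)}$.
\end{corollary}

\paragraph{Behavior as a function of $\alpha$ and $\beta$.}
The level $\alpha$ does not enter the coefficient of $\log n$. The failure probability $\beta$, which accounts for the exceptional inputs, enters only polylogarithmically. The last part of Theorem~\ref{thm:lower} shows that exceptional inputs must be allowed. They affect power only, since (i) holds at every input.

\paragraph{Behavior as a function of $n$.}
The additive term in Theorem~\ref{thm:upper} does not depend on $n$, but its degree is large and we have not optimized it. The cost is sublinear once $n$ exceeds a polynomial in $\ell/\eta$, for fixed $\alpha$. The upper and lower bounds match, up to powers of $\ell$, only once $\log n$ exceeds such a polynomial. Our results thus identify the optimal rate in the dimension. They do not make Algorithm~\ref{alg} practical as it stands.

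\section{\label{sec:examples}Examples}
We give two examples in which everything can be computed exactly.

\paragraph{Cancellation.}
Let $X_1,X_2$ be independent uniform signs, and $f(X)=\frac12+\frac16(X_1-2X_1X_2)$. At $x=(1,1)$ the two marginal contributions of the first feature are $\frac16$ and $-\frac16$. Hence $\phi_1=0$, while $\Delta_1\ge\frac1{36}$. No threshold on $|\phi_j|$ separates this feature from a null one.

\paragraph{A hidden parity.}
Fix $A\subseteq\{2,\dots,n\}$ of size $a$. Define a Markov martingale $\Theta_0,\dots,\Theta_a$ with $\Theta_0=\frac12$ and absorbing states $0$ and $1$. From $\frac12$ it moves to $\frac12+2\eta$ with probability $1/(1+4\eta)$, and otherwise to $0$. From $\frac12+2\eta$ it moves to $\frac12$ with probability $1-4\eta$, and otherwise to $1$. Given the path, let $X_1$ be Bernoulli$(\Theta_a)$, and put $f(x)=\one\{x_1=1\}$.

Shamir's scheme \cite{shamir} splits a finite-valued secret into $a$ finite-valued shares, so that any $i$ shares determine it and any fewer are independent of it. Split each $\Theta_i$ with threshold $i$, using independent randomness, and let each feature in $A$ encode one share of every secret. The remaining features are independent noise. Then, for $y<1$,
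\[
v_y(C)=\begin{cases}x_1,&1\in C,\\ \Theta_{|C\cap A|},&1\notin C.\end{cases}
\]
The martingale avoids absorption with probability at least $(1-4\eta)^a$. On that event, $\Theta_{|C\cap A|}$ is $\frac12$ plus $2\eta$ times the parity of $|C\cap A|$. Since feature $1$ follows $j$ in half of all orders, $\Delta_j=2\eta^2$ for every $j\in A$. A parity of order $1/\eta$ features therefore appears at a constant fraction of inputs. Naming them takes about $\eta^{-1}\log n$ bits, and a draw supplies $O(\eta^2)$ bits.

\section{Conclusion}
The exponentially many hypotheses behind the Shapley value can be screened, for all features together, with logarithmically many conditional samples. This needs no structural assumption on the model, only that the input comes from the data distribution. The coefficient of $\log n$ is cubic in the inverse effect size, and quadratic when features are independent. It remains open to determine the smallest additive term, to remove the polylogarithmic factors, and to allow an approximate conditional sampler.

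\begin{thebibliography}{99}\small
\bibitem{bao} Y.~Bao, A.~De, and S.~Kannan. Testing and estimating the maximum influence of Boolean functions. arXiv:2612.48966.
\bibitem{burns} C.~Burns, J.~Thomason, and W.~Tansey. Interpreting black box models via hypothesis testing. \emph{FODS}, 2020.
\bibitem{cairoli} R.~Cairoli and J.~B. Walsh. Stochastic integrals in the plane. \emph{Acta Math.}, 1975.
\bibitem{candes} E.~Cand\`es, Y.~Fan, L.~Janson, and J.~Lv. Panning for gold: model-X knockoffs for high dimensional controlled variable selection. \emph{JRSS B}, 2018.
\bibitem{sage} I.~Covert, S.~Lundberg, and S.-I. Lee. Understanding global feature contributions with additive importance measures. \emph{NeurIPS}, 2020.
\bibitem{dmn} A.~De, E.~Mossel, and J.~Neeman. Junta correlation is testable. \emph{FOCS}, 2019.
\bibitem{fischer} E.~Fischer, G.~Kindler, D.~Ron, S.~Safra, and A.~Samorodnitsky. Testing juntas. \emph{JCSS}, 2004.
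\bibitem{freedman} D.~Freedman. On tail probabilities for martingales. \emph{Ann. Probab.}, 1975.
\bibitem{gamboa} F.~Gamboa, T.~Klein, and A.~Lagnoux. Sensitivity analysis based on Cram\'er--von Mises distance. \emph{SIAM/ASA J. Uncertain. Quantif.}, 2018.
\bibitem{garsia} A.~Garsia. \emph{Martingale Inequalities}. Benjamin, 1973.
\bibitem{jia} R.~Jia et al. Towards efficient data valuation based on the Shapley value. \emph{AISTATS}, 2019.
\bibitem{kang} J.~S. Kang, Y.~E. Erginbas, L.~Butler, R.~Pedarsani, and K.~Ramchandran. Learning to understand: identifying interactions via the M\"obius transform. \emph{NeurIPS}, 2024.
\bibitem{adalina} W.~Li, Y.~Yu, and B.~K.~H. Low. Adalina: adaptive linear approximation for the Shapley value and beyond. arXiv:2604.08438.
\bibitem{liu} J.~Liu. Absolute Shapley value. arXiv:2003.10076.
\bibitem{lundberg} S.~Lundberg and S.-I. Lee. A unified approach to interpreting model predictions. \emph{NeurIPS}, 2017.
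\bibitem{odonnell} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{owen} A.~B. Owen. Sobol' indices and Shapley value. \emph{SIAM/ASA J. Uncertain. Quantif.}, 2014.
\bibitem{russo} D.~Russo and J.~Zou. Controlling bias in adaptive data analysis using information theory. \emph{AISTATS}, 2016.
\bibitem{shamir} A.~Shamir. How to share a secret. \emph{Commun. ACM}, 1979.
\bibitem{xrt} J.~Teneggi, B.~Bharti, Y.~Romano, and J.~Sulam. SHAP-XRT: the Shapley value meets conditional independence testing. \emph{TMLR}, 2023. arXiv:2207.07038.
\bibitem{betting} J.~Teneggi and J.~Sulam. I bet you did not mean that: testing semantic importance via betting. arXiv:2405.19146.
\bibitem{whitehouse} J.~Whitehouse, A.~Sawarni, and V.~Syrgkanis. Statistical inference and learning for Shapley additive explanations (SHAP). arXiv:2602.10532.
\bibitem{williamson} B.~D. Williamson and J.~Feng. Efficient nonparametric statistical inference on population feature importance using Shapley values. \emph{ICML}, 2020.
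\bibitem{minshap} C.~Zheng and G.~Raskutti. MinShap: a Shapley-based framework for feature redundancy. arXiv:2604.15107.
\end{thebibliography}

\appendix
\section{Proofs}
Except in Appendix~\ref{app:lower}, we assume that $\ell$ exceeds a sufficiently large absolute constant. In Theorem~\ref{thm:upper} this is arranged by decreasing $\beta$ by a constant factor. Note that $\log m\le2\ell$ and $|\Lambda|\lesssim\ell$.

\subsection{\label{app:structure}Proof of Theorem~\ref{thm:structure}}
\subsubsection{Useful inequalities}
\begin{proposition}[Freedman \cite{freedman}]
If a martingale starts at $0$, has increments bounded by $b$ in absolute value, and has total conditional variance at most $s^2$, then its final value exceeds $u$ in absolute value with probability at most $2\exp(-u^2/(2s^2+2bu/3))$.
\end{proposition}

We use the Fourier expansion under a product measure with inclusion probabilities $p_j$ \cite[Chapter~8]{odonnell}. The functions $\chi_U(S)=\prod_{j\in U}(\one\{j\in S\}-p_j)/\sqrt{p_j(1-p_j)}$ form an orthonormal basis, and
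\begin{equation}\label{eq:fourier}
p_j(1-p_j)\,\E(\partial_jv)^2=\sum_{U\ni j}\hat v(U)^2,\qquad
\E\,\mathrm{Var}\big(v(S)\mid S\setminus G\big)=\sum_{U\cap G\ne\emptyset}\hat v(U)^2 .
\end{equation}

As $(r,\theta)$ ranges over $\Lambda$ and $t$ over $[1,2]$, the numbers $\pi=r+\theta(1-e^{-t})$ cover $[\eta^2/8,1-\eta^2/8]$. Also $d\pi\le\theta\,dt$, and $\theta$ is the probability that $j\in W$. Hence, for every $g\ge0$ that does not depend on whether $j\in C$,
\begin{equation}\label{eq:cover}
\int_{\eta^2/8}^{1-\eta^2/8}\E_{y,\,C\sim\mu_\pi}\,g(y,C)\,d\pi\ \le\ |\Lambda|\int_1^2\E\big[\one\{j\in W\}\,g(y,R\cup S)\mid t\big]\,dt,
\end{equation}
where the variables on the right are those of Definition~\ref{def:design}.

\subsubsection{Lemmas}
The first lemma is an instance of the classical energy inequality \cite{garsia}.

\begin{lemma}\label{lem:energy}
Let $\xi_i$ be the increments of a $[0,1]$-valued martingale with filtration $(\mathcal H_i)$, and put $Q=\sum_i(\xi_i^2+\E[\xi_i^2\mid\mathcal H_{i-1}])$. Then $\E e^{Q/3}\le2$, and $\E[Q\mid\Ev]\le3\log(2/\P[\Ev])$ for every event $\Ev$ of positive probability. Moreover, $\P[\sum_j\Delta_j(X)>3\ell]\le\beta/4$.
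\end{lemma}
\begin{proof}
Put $\xi_0=0$ and $a_i=\xi_i^2+\E[\xi_{i+1}^2\mid\mathcal H_i]$. These variables are adapted, they sum to $Q$, and $\E[\sum_{i'\ge i}a_{i'}\mid\mathcal H_i]\le1+\frac14+\frac14$. Conditioning repeatedly gives
\[
\E Q^k\le k!\sum_{i_1\le\dots\le i_k}\E[a_{i_1}\cdots a_{i_k}]\le k!\,(3/2)^k .
\]
This proves the first claim, and Jensen's inequality gives the second. Along any fixed order of the features, $v_y$ evaluated at $X$ is a martingale. The sum $\sum_j\Delta_j(X)$ is the average of $\sum_i\xi_i^2$ over $y$ and the order. By Jensen's inequality $\E\exp(\sum_j\Delta_j(X)/3)\le2$, and $2e^{-\ell}\le\beta/4$.
\end{proof}

The second lemma is the main tool. For an array $V$, write
\[
\square V(i,q)=V(i+1,q+1)-V(i,q+1)-V(i+1,q)+V(i,q).
\]

\begin{lemma}[Nearby approximate martingales move together]\label{lem:grid}
Let $M$ be a power of two and $N$ a multiple of $M$. Let the $\sigma$-fields $\F(i,q)$, for $0\le i\le N$ and $0\le q\le M$, increase in each index. Let $V$ be bounded and adapted, and put $d(i,q)=\E[V(i+1,q)-V(i,q)\mid\F(i,q)]$. Suppose that, for some $L>0$ and all $i,q$,
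\[
|V(i,q)-V(i,0)|\le L,\qquad\sum_{i<N}\E|d(i,q)|\le D .
\]
Then
\[
\frac1M\sum_{i<N}\sum_{q<M}\E\big(\square V(i,q)\big)^2\lesssim\log(2M)\Big(\frac NML^2+LD\Big).
\]
\end{lemma}
\begin{proof}
Let $I=\{u-|I|,\dots,u-1\}\subseteq\{0,\dots,N-1\}$ be a dyadic interval of length at most $M$, and put $D(I,q)=\sum_{i\in I}\E|d(i,q)|$. For $i\in I\cup\{u\}$ define
\[
G_I(i,q)=\E[V(u,0)\mid\F(i,q)]-V(i,0),\qquad Z_I(i,q)=\E[V(u,0)\mid\F(i,q)]-V(i,q).
\]
Then $G_I$ is a martingale in $q$, and $Z_I$ has drift $-d$ in $i$. Also $\square V=\square G_I-\square Z_I$, $|G_I-Z_I|\le L$, and $|Z_I(u,q)|\le L$. The last bound gives
\begin{equation}\label{eq:Z}
|Z_I(i,q)|\le L+\E\Big[\sum_{i'\in I}|d(i',q)|\ \Big|\ \F(i,q)\Big].
\end{equation}

\emph{Clipped increments.} Let $\cl$ denote clipping to $[-7L,7L]$, and $\Psi(z)=\int_0^z\cl$. Then $0\le\Psi(z)\le\min(z^2/2,7L|z|)$. Since $\cl$ is nondecreasing and $1$-Lipschitz,
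\[
\Psi(z')-\Psi(z)-\cl(z)(z'-z)\ge\tfrac12(\cl z'-\cl z)^2 .
\]
Let $T$ be a stopping time of $\F(\cdot,q)$ with values in $I\cup\{\infty\}$. Summing the last inequality along $Z_I(\cdot,q)$ from $T$ to $u$ gives
\begin{equation}\label{eq:rows}
\E\sum_{i\in I,\ i\ge T}\big(\cl Z_I(i+1,q)-\cl Z_I(i,q)\big)^2\le L^2\,\P[T<\infty]+14L\,D(I,q).
\end{equation}
Summing it along the martingale $G_I(i,\cdot)$ and using \eqref{eq:Z} gives
\begin{equation}\label{eq:cols}
\E\sum_{q<M}\big(\cl G_I(i,q+1)-\cl G_I(i,q)\big)^2\le14L\,\E|G_I(i,M)|\le14L\big(2L+D(I,M)\big).
\end{equation}

\emph{One cell.} A cell $(i,q)$ with $i\in I$ has four associated increments: those of $\cl Z_I$ from $i$ to $i+1$, at $q$ and at $q+1$, and those of $\cl G_I$ from $q$ to $q+1$, at $i$ and at $i+1$. We claim that if $|Z_I(i,q)|\le2L$, then $(\square V(i,q))^2$ is at most $16$ times the sum of their squares. If one of them exceeds $L$ in absolute value, this follows from $|\square V|\le4L$. Otherwise, moving around the cell and using $|G_I-Z_I|\le L$ shows that $|G_I|$ and $|Z_I|$ are at most $6L$ at all four corners. Nothing is clipped, and the claim follows from $\square V=\square G_I-\square Z_I$.

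\emph{Choice of scale.} Assign each cell $(i,q)$ to the largest dyadic $I\ni i$ with $|I|\le M$ and $|Z_I(i,q)|\le2L$. If there is none, then \eqref{eq:Z} for $I=\{i\}$ gives $|d(i,q)|>L$, so $(\square V)^2\le16L|d(i,q)|$. Such cells contribute at most $16MLD$ to the expected sum.

If $|I|=M$, let $T(I,q)=\min I$. Otherwise let $I^+$ be the parent of $I$, and let $T(I,q)$ be the first $i\in I$ with $|Z_{I^+}(i,q)|>2L$. In this case \eqref{eq:Z}, integrated over each event $\{T(I,q)=i\}$, gives
\[
\P[T(I,q)<\infty]\le D(I^+,q)/L .
\]
Every cell assigned to $I$ has $i\ge T(I,q)$, and $T(I,q)$ is a stopping time for both $\F(\cdot,q)$ and $\F(\cdot,q+1)$. So \eqref{eq:rows} and \eqref{eq:cols} cover all four increments of every such cell.

Fix a length. The sum of \eqref{eq:rows} over $q$ and over intervals of that length is $\lesssim NL^2+MLD$. The sum of \eqref{eq:cols} over those intervals and over $i\in I\cup\{u\}$ obeys the same bound, because $|I|\le M$. There are $\log_2(2M)$ lengths.
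\end{proof}

\subsubsection{Arbitrary distributions}
Put $\rho=\eta^3/\ell^{14}$. Call a nonempty $A\subseteq H(x)$ \emph{bad} if a random design for $A$ has score at least $\rho|A|$ with probability less than $m^{-100}$.

\paragraph{Small sets.}
Suppose $|A|\le1/\eta$, and take $j\in A$. Apply \eqref{eq:cover} to the indicator of $(\partial_jv_y)^2\ge\eta^2/8$. The left side is at least $\eta^2/8$. So with probability $\gtrsim\eta^2/\ell$ we have $j\in W$ and $(\partial_jv_y(R\cup S))^2\ge\eta^2/8$. Given this, $F=\{j\}$ with probability at least $\eta^2/2$, and then the score is at least $\eta^2/8\ge\rho|A|$. Thus $A$ is not bad.

\paragraph{Setup for large sets.}
If $\sum_j\Delta_j\le3\ell$, then $|H(x)|\le12\ell/\eta^2$. Let $a$ be a power of two with $1/\eta\le a\le24\ell/\eta^2\le m^2$. Let $\Ev$ be the event that $X$ has a bad set with $a/2<|A|\le a$. There are $O(\ell)$ choices of $a$, so by Lemma~\ref{lem:energy} it suffices to prove $\P[\Ev]<\beta/\ell^2$.

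Suppose not, so that $\log(2/\P[\Ev])\lesssim\ell$. On $\Ev$, let $A=A(X)$ be the lexicographically first such set. Write $\P'$ and $\E'$ for probability and expectation given $\Ev$. Let $\sigma$ be the power of two in $(\eta/(2\ell^2),\eta/\ell^2]$, and set
\[
L=\ell^2\sqrt{\rho a}=\sqrt{a\eta^3}/\ell^5,\qquad\delta=e^{-\ell^2}.
\]
Draw $y$ and the frame as in Definition~\ref{def:design}, independently of $X$. For $S\subseteq W$, abbreviate
\[
v(S)=v_y(R\cup S)=\P[f(X)>y\mid X_{R\cup S}].
\]
Let $\nu_{t,s}$ be the product measure on subsets of $W$ with inclusion probability $1-e^{-t-s}$ on $A\cap W$ and $1-e^{-t}$ elsewhere.

For $t\ge\frac12$ and $0\le s\le2\sigma$, the log-likelihood ratio of $\nu_{t,s}$ to $\nu_{t,0}$ is a sum of at most $a$ independent terms. Each has size $O(\sigma)$ and mean $O(\sigma^2)$ under either measure. Since $a\sigma^2\lesssim\ell^{-3}$, Hoeffding's inequality shows that the likelihood ratio lies in $[\frac12,2]$ except with probability $m^{-100}$ under either measure. For $0\le g\le1$, therefore,
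\begin{equation}\label{eq:contig}
\E_{\nu_{t,s}}g\le2\E_{\nu_{t,0}}g+m^{-100},\qquad\E_{\nu_{t,0}}g\le2\E_{\nu_{t,s}}g+m^{-100}.
\end{equation}

\paragraph{Step 1: the game is nearly constant in the coordinates of $A$.}
Let $\bar v_t(S)$ be the average of $v(S)$ over the coordinates in $A$ under $\nu_{t,0}$. We claim that for every $s\in[0,2\sigma]$,
\begin{equation}\label{eq:flat}
\int_{1/2}^3\P'_{S\sim\nu_{t,s}}\big[|v(S)-\bar v_t(S)|>L/8\big]\,dt\lesssim m^{-98}.
\end{equation}
By \eqref{eq:contig} it suffices to take $s=0$. Fix $x$ in $\Ev$, and let $t$ be uniform. Starting from $S\setminus A$, reveal the coordinates of $S$ in $A\cap W$ in a uniformly random order, and consider the Doob martingale of $v(S)$. Each state is a design whose free set $F$ consists of the unrevealed coordinates. It has the law of a random design for $A$ with that size of $F$. Since $A$ is bad, the probability that some state has score at least $\rho a$ is at most $(a+1)m^{-100}$.

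Stop at the first such state. The next increment from any earlier state is $(\one\{j\in S\}-p)c_j$, with $j$ uniform in $F$. It has size at most $\sqrt{\rho a}$ and conditional variance at most $\rho a/|F|$. The total conditional variance is at most $\rho a(1+\log a)$. Freedman's inequality bounds the probability of a deviation above $L/8$ by $2e^{-\Omega(\ell^2)}\le m^{-100}$. This proves \eqref{eq:flat}.

\paragraph{Step 2: a two-parameter process.}
Give each feature of $W$ three independent Poisson clocks, of rates $1$, $\delta$, and $\one\{j\in A\}$. Let $S_t$, $B^0_t$, and $B^1_t$ be the sets of features whose respective clock has rung by time $t$. Put $B_s=B_s^0\cup B_s^1$. Given $X$ and the frame, $S_t\cup B_s$ has law $\nu_{t+\delta s,s}$. The slow clocks will make the information that $B_s$ carries about $X$ independent of $n$.

Let $h$ be a power of two with $1/a\le h\le\sigma/2$. If there is none, Steps 2--4 are not needed. Set $N=2/h$ and $M=\sigma/h$. Draw $t_0\in[\frac12,\frac12+h]$ and $s_0\in[0,h]$ uniformly, and put $t_i=t_0+ih$ and $s_q=s_0+qh$. Let $\omega$ consist of $y$, the frame, $t_0$, $s_0$, and the clocks that define $S_t$. It is independent of $X$. Define
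\[
V(i,q)=v(S_{t_i}\cup B_{s_q}),
\]
and let $\F(i,q)$ be generated by $\omega$, by $B_{s_0},\dots,B_{s_q}$, and by the coordinates of $X$ in $R\cup S_{t_i}\cup B_{s_q}$. These $\sigma$-fields increase in each index, and $V$ is adapted. We claim that
\begin{equation}\label{eq:near}
\P'\Big[\max_{i,q}|V(i,q)-V(i,0)|>L\Big]\lesssim m^{-94}.
\end{equation}

Fix $s\le2\sigma$. The sets $S_t\cup B_s$ and $S_t\cup B_s^0$ agree outside $A$, so $\bar v_{t+\delta s}$ takes the same value on both. By \eqref{eq:flat}, their values under $v$ differ by at most $L/4$, except with a probability whose integral over $t\in[\frac12,\frac52+h]$ is $O(m^{-98})$. Next, $(S_t,S_t\cup B_s^0)$ has the law of $(S_t,S_{t+\delta s})$. Splitting the following integral into arithmetic progressions of step $\delta s$, and applying Lemma~\ref{lem:energy} to each, gives
\[
\int_{1/2}^3\E'\big(v(S_{t+\delta s})-v(S_t)\big)^2dt\lesssim\delta\ell\le m^{-100}L^2 .
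\]
Hence $|v(S_t\cup B_s)-v(S_t)|\le L/2$, except with integrated probability $O(m^{-98})$. A union bound over the randomly shifted grid costs a factor $(M+1)/h\le m^4$. This proves \eqref{eq:near}.

\paragraph{Step 3: the drift is small.}
Let $d(i,q)$ be the drift of $V$ under $\P'$, as in Lemma~\ref{lem:grid}. We claim that for every $q$,
\begin{equation}\label{eq:drift}
\sum_{i<N}\E'|d(i,q)|\lesssim\ell\sqrt{a\eta}.
\end{equation}
Let $b$ range over the possible values of $\mathbf B=(B_{s_0},\dots,B_{s_q})$, and let $b_q$ be its last entry. Define
\[
g_b=\frac{\one_\Ev}{\P[\Ev]}\,\P'[\mathbf B=b\mid X,\omega],
\]
so that $\E'\Phi(X,\omega,\mathbf B)=\E\sum_b\Phi(X,\omega,b)g_b$ for bounded $\Phi$. Let $\mathcal H_{b,i}$ be generated by $\omega$ and $X_{R\cup S_{t_i}\cup b_q}$, and put
\[
g_{b,i}=\E[g_b\mid\mathcal H_{b,i}],\qquad\xi_{b,i}=v(S_{t_{i+1}}\cup b_q)-v(S_{t_i}\cup b_q).
\]
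Under the \emph{original} law $\P$ we have $\E[\xi_{b,i}\mid\mathcal H_{b,i}]=0$. By Bayes' rule, $d(i,q)=\E[\xi_{b,i}g_b\mid\mathcal H_{b,i}]/g_{b,i}$ on $\{\mathbf B=b\}$. The Cauchy--Schwarz inequality now gives
\[
\sum_i\E'|d(i,q)|=\E\sum_{b,i}\big|\E[\xi_{b,i}(g_{b,i+1}-g_{b,i})\mid\mathcal H_{b,i}]\big|\le\sqrt{2\Sigma_1\Sigma_2},
\]
where
\[
\Sigma_1=\E\sum_{b,i}\xi_{b,i}^2(g_{b,i+1}+g_{b,i}),\qquad\Sigma_2=\E\sum_{b,i}\big(\sqrt{g_{b,i+1}}-\sqrt{g_{b,i}}\big)^2 .
\]

To bound $\Sigma_1$, for fixed sets $S,C\subseteq W$ put $\xi=v(S\cup C)-v(S)$ and $\Phi(S,C)=\xi^2+\E[\xi^2\mid X_{R\cup S}]\in[0,2]$. Let $C_i$ be the set of features whose first clock rings in $(t_i,t_{i+1}]$. Then
\[
\Sigma_1=\sum_i\E'\,\Phi(S_{t_i}\cup B_{s_q},C_i).
\]
Given $X$, $y$, the frame, and the grid, the two arguments of $\Phi$ are independent. By \eqref{eq:contig} we may replace the law of the first by $\nu_{t_i+\delta s_q,0}$, at the price of a factor $2$ and a total error $2Nm^{-100}$. The resulting sum is $\E'Q$, where $Q$ is the quantity of Lemma~\ref{lem:energy} for the $\P$-martingale $i\mapsto v(S_{t_i+\delta s_q})$. Hence $\Sigma_1\lesssim\ell$.

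To bound $\Sigma_2$, use $(\sqrt{z'}-\sqrt z)^2\le z'\log(z'/z)-z'+z$. The expectations telescope, since $g_{b,i}$ is a martingale in $i$. Jensen's inequality at both endpoints then gives
\[
\Sigma_2\le\E\sum_bg_b\log\frac{g_b}{\E[g_b\mid\omega]}\le\E\sum_bg_b\log\frac{g_b}{P_0(b\mid\omega)}
\]
for any conditional distribution $P_0$. Take $P_0$ to be the law of $(B^0_{s_0},\dots,B^0_{s_q})$. The right side is $\log(1/\P[\Ev])$ plus the expected Kullback--Leibler divergence of the law of $\mathbf B$ given $(X,\omega)$ from $P_0$. Only features in $A$ contribute to this divergence. Each contributes at most the divergence between Poisson processes of rates $1+\delta$ and $\delta$ on $[0,2\sigma]$, which is $O(\sigma\log(1/\delta))=O(\eta)$. Thus $\Sigma_2\lesssim\ell+a\eta\lesssim\ell a\eta$, because $a\eta\ge1$. This proves \eqref{eq:drift}.

Now clip $V(i,q)-V(i,0)$ to $[-L,L]$, and apply Lemma~\ref{lem:grid} under $\P'$ to the resulting adapted array. By \eqref{eq:near}, clipping changes the left sides of \eqref{eq:drift} and of the next display by $O(m^{-92})$, which is negligible. We obtain
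\begin{equation}\label{eq:rect}
\frac1M\sum_{i,q}\E'(\square V(i,q))^2\lesssim\ell\,\Gamma,\qquad\text{where}\quad\Gamma=\frac{L^2}\sigma+L\ell\sqrt{a\eta}\lesssim\frac{a\eta^2}{\ell^4}.
\end{equation}

\paragraph{Step 4: from rectangles to Fourier tails.}
Let $T_{t,s}(k)=\sum_{|U\cap A|\ge k}\hat v(U)^2$, with Fourier coefficients taken under $\nu_{t,s}$. Let $T(k)$ be the average of $\E'T_{t,s}(k)$ over $(t,s)\in[1,2]\times[\sigma/2,\sigma]$.

Fix a cell, and condition on $X$, $y$, the frame, and the grid. Then
\[
\square V=v(S\cup B\cup C)-v(S\cup B)-v(S\cup C)+v(S),
\]
where $S=S_{t_i}\cup B_{s_q}$, $C=C_i$, and $B$ is the set of features whose second or third clock rings in $(s_q,s_{q+1}]$. These three sets are independent. The operator
\[
\Pi=\mathrm{Id}-\E[\,\cdot\mid S,B]-\E[\,\cdot\mid S,C]+\E[\,\cdot\mid S]
\]
is therefore an orthogonal projection. It annihilates the last three terms of $\square V$, so $\E(\square V)^2\ge\|\Pi\,v(S\cup B\cup C)\|_2^2$.

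Expand $v$ in the basis $\chi_U$ for the law of $S\cup B\cup C$. Different coordinates are independent, so each of the three conditional expectations maps distinct basis functions to orthogonal functions. It follows that $\|\Pi v\|_2^2=\sum_U\hat v(U)^2\|\Pi\chi_U\|_2^2$. If a coordinate has total Poisson intensity $z$, averaging out a part $z'$ of it multiplies the variance of its indicator by
\[
e^{-z'}\,\frac{1-e^{-(z-z')}}{1-e^{-z}}\le e^{-z'}.
\]
Each of $B$ and $C$ carries intensity at least $h$ on $A\cap W$. So $\|\Pi\chi_U\|_2^2\ge1-2e^{-h|U\cap A|}$, which is at least $\frac14$ when $|U\cap A|\ge1/h$. We conclude that
\[
\E(\square V(i,q))^2\ge\tfrac14\,T_{t_{i+1}+\delta s_{q+1},\,s_{q+1}}(1/h).
\]
As the grid shifts, the parameters on the right sweep a region containing $[1,2]\times[\sigma/2,\sigma]$, with density $h^{-2}$. Since $M=\sigma/h$, \eqref{eq:rect} gives
\begin{equation}\label{eq:tail}
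k\,T(k)\lesssim\ell\,\Gamma\qquad\text{for every power of two }k\in[2/\sigma,a].
\end{equation}

\paragraph{Step 5: the contradiction.}
By \eqref{eq:fourier}, $T_{t,s}(1)\le\E_{\nu_{t,s}}(v-\bar v_t)^2$. So \eqref{eq:flat} gives $T(1)\lesssim L^2$. The function $T$ is nonincreasing and vanishes above $a$. With \eqref{eq:tail}, this yields
\[
\sum_{k\ge1}T(k)\lesssim\frac{L^2}\sigma+\ell^2\,\Gamma\lesssim\frac{a\eta^2}{\ell^2}.
\]
On the other hand, \eqref{eq:fourier} gives $\sum_{k\ge1}T_{t,s}(k)\gtrsim\sum_{j\in A\cap W}\E_{\nu_{t,s}}(\partial_jv)^2$. Apply \eqref{eq:contig} and then \eqref{eq:cover}, at each fixed $x$. Since $\Delta'_j\ge\eta^2/4$ on $A$, the error in \eqref{eq:contig} is negligible, and
\[
\sum_{k\ge1}T(k)\gtrsim\frac1{|\Lambda|}\,\E'\sum_{j\in A}\Delta'_j(X)\gtrsim\frac{a\eta^2}\ell .
\]
The two bounds are incompatible for large $\ell$. \qed

\subsubsection{Independent features}
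Keep the notation $v(S)=v_y(R\cup S)$, and take Fourier coefficients under $\mu_p$ on $W$. The Hoeffding decomposition, applied conditionally on $X_R$, gives $v(S)=\sum_{T\subseteq S}g_T(X)$, where the $g_T$ are orthogonal and $\sum_T\E g_T^2\le1$. Thus $\hat v(U)=(p(1-p))^{|U|/2}\sum_{T\supseteq U}p^{|T|-|U|}g_T$, and
\[
\E\sum_U2^{|U|}\hat v(U)^2=\sum_T\big(p^2+2p(1-p)\big)^{|T|}\,\E g_T^2\le1 .
\]
By Markov's inequality and Lemma~\ref{lem:energy}, with probability at least $1-\beta/2$ the input satisfies $\sum_j\Delta_j\le3\ell$, and the average of $\sum_U2^{|U|}\hat v(U)^2$ over $y$, $t$, and the frame is at most $4/\beta$. Fix such an input, and put $k=\lceil10\ell\rceil$. The average Fourier weight above degree $k$ is at most $2^{2-k}/\beta\le\eta^2/\ell^2$. By \eqref{eq:fourier} and \eqref{eq:cover}, the average of $\sum_{U\ni j,\,|U|\le k}\hat v(U)^2$ is therefore $\gtrsim\eta^2/\ell$ for every $j\in H(x)$.

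Let $A\subseteq H(x)$ be nonempty. For the moment, draw $F\subseteq A\cap W$ from $\mu_{1/k}$. For $j\in F$, the mean of $p(1-p)c_j^2$ over the background is $\sum_{U\cap F=\{j\}}\hat v(U)^2$. If $j\in U\cap A$ and $|U|\le k$, then $U\cap F=\{j\}$ with probability at least $1/(ek)$. The expected score is thus $\gtrsim|A|\eta^2/\ell^2$. Since the score is at most $|A|$, it is at least $|A|\eta^2/\ell^3$ with probability at least $\eta^2/\ell^3$. This law of $F$ has density at most $|A|+1\le m^2$ with respect to the law in Definition~\ref{def:design}. So the input is $(\eta^2/\ell^3)$-regular. \qed

\subsection{\label{app:upper}Proof of Theorem~\ref{thm:upper}}
Let $\rho$ be the appropriate value from Theorem~\ref{thm:structure}, and fix a $\rho$-regular $x$. We show that one run of Algorithm~\ref{alg} nominates every $j$ with $\Delta_j\ge\eta^2$, with probability at least $\frac12$. Put $\kappa=m^{-20}$. A \emph{response} at $C$ means the bit $\one\{f(\tX_C)>y\}$, whose mean is $v_y(C)$. The product of two independent differences of responses at $C$ and $C'$ lies in $[-1,1]$ and has mean $(v_y(C)-v_y(C'))^2$.

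\subsubsection{Isolation}
Hash the features independently and uniformly into $K=m^{c_0}$ buckets, where $c_0$ is a large absolute constant. For a bucket $G$, let
\[
I(G)=\int_{\eta^2/8}^{1-\eta^2/8}\frac{\E\big(v_y(C)-v_y(C')\big)^2}{2\pi(1-\pi)}\,d\pi,
\]
where $y$ is uniform, $C\sim\mu_\pi$, and $C'$ is obtained by resampling the coordinates in $G$. By \eqref{eq:fourier}, $I(G)$ lies between $\max_{j\in G}\Delta'_j$ and $\sum_{j\in G}\Delta'_j$. By Hoeffding's inequality, $m^{O(1)}$ draws estimate every $I(G)$ within $\kappa$, with probability at least $0.99$.

The sum of $\Delta'_j\Delta'_{j'}$ over ordered pairs of distinct features that share a bucket has mean at most $9\ell^2/K$. It is therefore at most $\kappa^2$ with probability at least $0.99$. This sum dominates $(\sum_{j\in G}\Delta'_j-\max_{j\in G}\Delta'_j)^2$ for every $G$. On this event the sum and the maximum differ by at most $\kappa$ in every bucket.

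Draw $\tau$ uniformly from $[\eta^2/4,\eta^2/2]$, and retain the buckets whose estimate is at least $\tau$. Abandon the run if there are more than $12\ell/\eta^2$ of them. At most $24\ell/\eta^2$ features have $\Delta'_j\ge\eta^2/8$. So with probability at least $0.99$, no $\Delta'_j$ lies within $2\kappa$ of $\tau$.

On these three events, the retained buckets are exactly those that meet
\[
J=\{j:\Delta'_j\ge\tau\},
\]
and each contains exactly one member of $J$, its \emph{representative}. The set $J$ does not depend on the hash. It lies in $H(x)$, and contains every $j$ with $\Delta_j\ge\eta^2$.

\subsubsection{Planning}
First consider an ideal procedure that knows $J$, starts from $A=J$, and does not use the hash. In each round it samples $m^{101}$ random designs for $A$. By regularity, one has score at least $\rho|A|$, except with probability $e^{-m}$. It estimates the slopes by querying $C_0\cup Z$ with $Z\sim\mu_p$ on $F$, and averaging the response times $(\one\{j\in Z\}-p)/(p(1-p))$. It then chooses a design and a batch as in Algorithm~\ref{alg}, breaking ties at random. The run is abandoned if all free sets are empty.

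There are at most $m^2$ rounds, and $p$ is bounded away from $0$ and $1$. Hence a total of $m^{c_1}$ draws, with $c_1$ independent of $c_0$, ensures the following with probability at least $0.99$: all estimates are accurate within $\kappa$, and every round has a design of score at least $\rho|A|$.

Order the squared slopes of such a design as $c_{(1)}^2\ge c_{(2)}^2\ge\cdots$. For some $k$ we have $kc_{(k)}^2\ge\rho|A|/(1+\log|A|)\ge\rho|A|/(5\ell)$. Estimation changes the objective by at most $3m^2\kappa$. So the chosen batch satisfies
\begin{equation}\label{eq:batch}
\min_{j\in A'}c_j^2\ge\gamma^2,\qquad\text{where }\gamma^2=\frac{\rho|A|}{10\,\ell\,|A'|}\ge m^{-16}.
\end{equation}

\subsubsection{Replacing features by buckets}
The real procedure does not know $J$. It generates the random choices belonging to each representative, and attaches them to its bucket. Put $\pi=r+\theta p$. In an ideal query, a feature $j\notin J$ is present when $U_j\le\pi$, where the $U_j$ are independent uniform variables drawn with the design. There are two kinds of real query.
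\begin{itemize}
\item In a \emph{planning} query, each retained bucket is present or absent as a whole, according to the bit of its representative.
\item In a \emph{decoding} query, each feature of a free bucket gets an independent Bernoulli$(p)$ bit. The other retained buckets follow their representatives. The bits of the free representatives define $Z$ in the corresponding ideal query.
\end{itemize}
Let $\epsilon=|J|/K$. Let $\epsilon'\in[0,\epsilon]$ be $1/K$ times the sum of the inclusion probabilities of the retained buckets, each of which is $0$, $1$, or $p$. A feature outside the retained buckets is included when $U_j\le\pi'$, where $\pi'=(\pi-\epsilon')/(1-\epsilon)$. We have $|\pi'-\pi|\le2\epsilon$, and $\pi'\in[0,1]$ because $\min(\pi,1-\pi)\gtrsim\eta^2$.

Let $C$ be an ideal query for one of the designs sampled in the ideal run, and $C'$ a corresponding real query of either kind. Condition on the hash being injective on $J$, on the earlier rounds, on $(y,r,\theta,t)$, and on the choices belonging to $J$. Do not condition on the hash outside $J$. The pairs $(\one\{j\in C\},\one\{j\in C'\})$, for $j\notin J$, are then independent and identically distributed. Both bits have mean $\pi$, by the choice of $\pi'$. They disagree with probability $2\pi(1-\pi)(1-\lambda)\le3\epsilon$, where $\lambda$ is their correlation. Expanding in these coordinates and using $1-\lambda^k\le k(1-\lambda)$,
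\[
\E\big(v_y(C)-v_y(C')\big)^2=2\sum_U(1-\lambda^{|U|})\hat v_y(U)^2\le3\epsilon\sum_{j\notin J}\E\big(\partial_jv_y(C)\big)^2 .
\]
Now average over the choices made for this design and query. Given $(y,\pi)$, the set $C$ has law $\mu_\pi$, and $\pi$ has density $O(\eta^{-2})$. Therefore
\[
\E\big(v_y(C)-v_y(C')\big)^2\lesssim\epsilon\,\eta^{-2}\sum_j\Delta_j\lesssim m^5/K .
\]

Choose $c_0$ sufficiently large compared with $c_1$, and couple real and ideal responses through common uniform variables. By a union bound, all planning responses agree with probability at least $0.99$. The real procedure then records the same designs and batches as the ideal one. By Markov's inequality and a union bound, with probability at least $0.99$ every sampled design also satisfies
\begin{equation}\label{eq:dust}
\E\big[\,|v_y(C)-v_y(C')|\ \big|\ \text{hash, design, }(U_j)\big]\le\kappa
\end{equation}
for its decoding queries.

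\subsubsection{Decoding and confirmation}
For each recorded design, make $O(\gamma^{-2}\log(nm))$ decoding queries, with $\gamma$ as in \eqref{eq:batch}. For each feature $j$ in a bucket of the batch, average the response times $\one\{j\in C'\}-p$. By \eqref{eq:dust}, this average has mean within $\kappa$ of $p(1-p)c_j$ if $j$ is the representative, and within $\kappa$ of zero otherwise. Since $\kappa\le m^{-12}\gamma$, Hoeffding's inequality shows that the representative has the largest absolute average in every bucket of every batch, with probability at least $0.99$. Adding the failure probabilities, the run nominates all of $J$ with probability at least $\frac12$.

The sum of $|A'|/|A|$ over the rounds is at most the harmonic number $1+\frac12+\dots+\frac1{m^2}\lesssim\ell$. At any input, regular or not, a run therefore uses
\[
O\big(\ell^2\rho^{-1}\log n\big)+m^{O(1)}
\]
draws. There are $O(\ell)$ runs, and at a regular input they all fail with probability at most $\beta/4$.

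There are $O(\ell m^2)$ nominees. For each, estimate $\Delta_j$ by sampling $y$ uniformly and $C$ with probability $w_C$, and multiplying two independent differences of responses at $C\cup\{j\}$ and $C$. With $O(\eta^{-4}\log(m/(\alpha\beta)))$ repetitions, all estimates are accurate within $\eta^2/4$, except with probability $\min(\alpha,\beta/4)$. This holds at every $x$ and for every list of nominees, which proves (i). Requirement (ii) fails with probability at most $\beta/2+\beta/4+\beta/4$. The total number of draws is $O(\ell^3\rho^{-1}\log n)+m^{O(1)}\log(1/\alpha)$, and the two values of $\rho$ give the two bounds. \qed

\subsection{\label{app:lower}Proof of Theorem~\ref{thm:lower}}
Consider a procedure that satisfies Definition~\ref{def:complexity} with $T$ draws. We use Fano's inequality in the following form. If a uniform element of a set of size $k$ can be recovered from a transcript with probability at least $s$, then their mutual information is at least $s\log k-\log2$.

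\subsubsection{Dependent features}
Take the hidden parity of Section~\ref{sec:examples}, with $a=\lfloor1/(16\eta)\rfloor$ and $A$ uniform among the $a$-subsets of $\{2,\dots,n\}$. We encode the features so that the sampled vectors reveal nothing beyond the responses.

For $j\in A$, partition $[0,1)$ into intervals whose lengths are the probabilities of the possible tuples of shares. Let $U_j$ be uniform in the interval of the realized tuple. For the other $j\ge2$, let $U_j$ be independent and uniform. Put $X_j=\psi_j(U_j)$, where the bijection $\psi_j$ permutes $Q$ equal cells of $[0,1)$ and rotates each cell. The permutations and rotations are drawn independently and uniformly, and are part of the random instance. This encoding does not change the game.

For each $j\ge2$, the procedure sees the images of at most $T+1$ values of $U_j$. Each new value has a conditional density bounded independently of $Q$. So these values lie in distinct cells with probability $1-o(1)$ as $Q\to\infty$. The image of a value in a new cell is uniform on the unused cells, independently of everything else. Up to $o(1)$ in total variation, the procedure can therefore be simulated from $x_1$ and the responses alone, by supplying independent uniform numbers for the other coordinates.

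Condition on non-absorption. This event is determined by $X$ and has probability at least $1-4\eta a\ge\frac34$, the same for all $A$. On it, every $j\in A$ has $\Delta_j=2\eta^2$, and every $j\notin A\cup\{1\}$ is null. The selected set, with feature $1$ removed, thus equals $A$ with conditional probability at least $1-\frac43(\alpha+\beta)\ge\frac23$.

The value $x_1$ is independent of $A$. A draw with $1\in C$ returns $x_1$. Any other draw returns a Bernoulli variable of mean $\frac12$ or $\frac12+2\eta$, whose divergence from Bernoulli$(\frac12)$ is at most $16\eta^2$. By the chain rule, the simulated transcript has mutual information at most $16\eta^2T$ with $A$. Letting $Q\to\infty$,
\[
16\eta^2T\ge\tfrac23\log\binom{n-1}a-\log2\gtrsim\frac{\log n}\eta ,
\]
because $a\ge1/(32\eta)$ and $(n-1)/a\ge\sqrt n$. The model $f(x)=\one\{x_1=1\}$ is the same in every instance.

If (ii) is required at almost every input, take $a=\lfloor n/2\rfloor$ instead. Non-absorption still has positive probability, and conditionally on it $A$ is recovered with probability at least $\frac34$. The same argument gives $\eta^2T\gtrsim n$.

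\subsubsection{Independent features}
Let $U_1,\dots,U_n$ be independent and uniform, and let $X_j=\psi_j(U_j)$ for all $j$, with the $\psi_j$ as above. Draw $j^*$ uniformly from $\{2,\dots,n\}$, and define
\[
f(X)=\one\big\{U_1\le\tfrac12+2\eta\,\mathrm{sign}(U_{j^*}-\tfrac12)\big\}.
\]
As before, the sampled vectors can be simulated up to $o(1)$. Condition on the event that the input has $|U_1-\frac12|>2\eta$, which has probability at least $\frac34$. Every coalition containing feature $1$ then returns the same bit, which is independent of $j^*$. Every other coalition returns a Bernoulli variable of mean $\frac12$ or $\frac12\pm2\eta$. We have $\Delta_{j^*}=2\eta^2$, and all features other than $1$ and $j^*$ are null. So $j^*$ is recovered with conditional probability at least $\frac23$, and
\[
16\eta^2T\ge\tfrac23\log(n-1)-\log2\gtrsim\log n .
\]
This completes the proof. \qed

\end{document}
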